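# Convolutionally Low-Rank Tensors Are Sums of Waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolution Nuclear Norm Minimization (CNNM) recovers tensors of low *convolution rank*, a property introduced as a generalization of Fourier sparsity. We ask what the generalization contains. Call a tensor a *wave* if it repeats, up to a phase, along a subgroup of $\mathbb Z^n$, and let its cost be the number of residue classes that the kernel meets. We prove that every order-$n$ tensor of convolution rank $r$ is a sum of waves of total cost at most $C_nr$, whatever the sizes of the tensor and the kernel. No decomposition costs less than $r$. For images and a kernel of $k$ entries the bound is $r+5r^2/k$, and the order of the second term is sharp. We also prove that CNNM forecasts $d$ translating layers exactly, $h$ steps ahead, once the video has a constant multiple of $dh$ frames, using a kernel that does not depend on the frame size.

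## 1 Introduction

Which tensors have low convolution rank? Liu and Zhang [1] attach to an $m_1\times\cdots\times m_n$ tensor $\mathbf X$ and a kernel size $\mathbf k=(k_1,\dots,k_n)$, $k_i\le m_i$, a *convolution matrix* $\mathcal A_{\mathbf k}(\mathbf X)$. Its $k=\prod k_i$ columns are circular shifts of $\mathbf X$, and its rank $r_{\mathbf k}(\mathbf X)$ is the *convolution rank*. Their CNNM program is

$$\min_{\mathbf L}\|\mathcal A_{\mathbf k}(\mathbf L)\|_*\quad\text{s.t. }\mathbf L=\mathbf X\text{ on the observed entries}.\tag{1}$$

They prove that it returns $\mathbf X$ when fewer than $k/(4\mu r_{\mathbf k}(\mathbf X))$ entries are missing, where $\mu\ge1$ is a coherence parameter. Several variants have followed [2]–[4].

Two sources of exact low rank are given in [1]: Fourier sparsity and periodicity along all axes. The second is a special case of the first. For $n=1$ there is nothing else, since a Vandermonde argument shows that the rank is the smaller of $k$ and the number of nonzero Fourier coefficients.

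For $n\ge2$ there is more. Consider a video $F(x-at,y-bt)$ in which an arbitrary texture $F$ moves at a fixed integer velocity. With a $q\times q\times q$ kernel, only $O(q^2)$ of the $q^3$ columns are distinct, although there may be as many nonzero Fourier coefficients as pixels in a frame. In all these examples the rank is low because the tensor is a sum of pieces whose columns repeat up to scalars.

**Question 1 (Structure).** *Is repetition of columns the only cause of low convolution rank?*

One might expect not. Exponentials whose frequencies lie on any algebraic curve give low-rank Toeplitz matrices, a fact exploited in imaging [5]. However, the circular boundary of [1] confines frequencies to roots of unity, and we show that this makes the answer yes, up to a factor depending only on $n$.

The answer singles out moving patterns, on which the guarantee of [1] says little. If even one frame is missing, that guarantee needs a kernel with more entries than four whole frames.

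**Question 2 (Forecasting).** *Can CNNM predict moving patterns with a kernel independent of the frame size, and from how many frames?*

The closest earlier work lies outside signal processing. Kari and Szabados [6] proved that a bounded integer array with a nonzero annihilating filter is a sum of arrays that are each periodic in some direction. Laurent [7] proved that the points of a variety whose coordinates are roots of unity lie in finitely many cosets of subtori inside it. These cosets were counted by Ruppert [8], Beukers and Smyth [9], Aliev and Smyth [10] and, with the optimal dependence on the degree, Martínez [11]. Li and Zhang [12] recently combined [11] with ranks of polynomials restricted to such cosets, in work on the fractal uncertainty principle. All these counts are expressed through degrees. Applied to an annihilating kernel of size $\mathbf k$, even the optimal count gives a cost of order $k$, which is trivial here. Question 1 needs a bound linear in the rank.

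Our contributions are as follows.

- We show that convolution rank equals, up to a factor $C_n$, the least cost of a decomposition into waves. For images the factor is at most $2.8$, and it tends to $1$ as $r_{\mathbf k}/k\to0$.
- We determine, up to a constant factor in the kernel size, when convolution rank coincides with Fourier sparsity.
- We answer Question 2 with a number of frames that is of optimal order for CNNM. Together with the structure theorem, this covers every tensor that obeys an unknown local linear recurrence.

Section 2 fixes notation, Section 3 states the results and Section 4 proves them. Section 5 gives examples showing sharpness, and Section 6 concludes.

## 2 Notations and Preliminaries

### 2.1 Summary of Main Notations

Tensors are complex-valued and indexed by $t\in\mathbb Z^n$, with period $m_i$ in $t_i$. The last coordinate is time. For a vector $\mathbf l$ of positive integers, put $B_{\mathbf l}=\prod_i\{0,\dots,l_i-1\}$, $l_J=\prod_{i\in J}l_i$ and $l=\prod_il_i$. Rounding and inequalities act coordinatewise. The columns of $\mathcal A_{\mathbf k}(\mathbf X)$ are the shifts $\mathbf X(\cdot-s)$, $s\in B_{\mathbf k}$. Raising $k_i$ beyond $m_i$ does not change the rank.

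Let $\mathbb G=(\mathbb C^*)^n$, with coordinatewise multiplication, and write $z^s=\prod z_i^{s_i}$. A *torsion point* is a point whose coordinates are roots of unity. The DFT gives a unique expansion $\mathbf X(t)=\sum_{z\in S}c_zz^{-t}$ with $c_z\ne0$ and $z_i^{m_i}=1$. We call $S$ the *spectrum*, so $|S|$ is the Fourier sparsity.

Let $P_{\mathbf l}$ be the span of the monomials $z^s$, $s\in B_{\mathbf l}$. For $Y\subset\mathbb G$, the *Hilbert function* $H(Y,\mathbf l)$ is the dimension of the restriction of $P_{\mathbf l}$ to $Y$. A kernel $\mathbf K$ satisfies $\mathbf X\star\mathbf K=0$ exactly when its *symbol* $\sum_s\mathbf K(s)z^s$ vanishes on $S$. Hence

$$r_{\mathbf k}(\mathbf X)=H(S,\mathbf k).\tag{2}$$

### 2.2 Wave Rank

**Definition 2.1.** Let $\Lambda$ be a subgroup of $\mathbb Z^n$. A tensor $\mathbf W$ is a *$\Lambda$-wave* if $\mathbf W(\cdot-v)$ is a scalar multiple of $\mathbf W$ for every $v\in\Lambda$. Let $N_{\mathbf k}(\Lambda)$ be the number of classes modulo $\Lambda$ that meet $B_{\mathbf k}$. The *wave rank* is

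$$w_{\mathbf k}(\mathbf X)=\min\Big\{\sum_jN_{\mathbf k}(\Lambda_j):\ \mathbf X=\sum_j\mathbf W_j,\ \mathbf W_j\text{ a }\Lambda_j\text{-wave}\Big\}.$$

A single frequency has $\Lambda=\mathbb Z^n$ and cost $1$. The moving texture above has $\Lambda=\mathbb Z(a,b,1)$. Every tensor is a wave with $\Lambda=\{0\}$ and cost $k$. A $\Lambda$-wave has at most $N_{\mathbf k}(\Lambda)$ distinct columns up to scalars, so

$$r_{\mathbf k}(\mathbf X)\le w_{\mathbf k}(\mathbf X)\le\min(k,|S|).$$

Say that the points of a set *agree on $\Lambda$* if each $z^v$, $v\in\Lambda$, is constant on the set. A tensor is a $\Lambda$-wave exactly when the points of its spectrum agree on $\Lambda$. Thus $w_{\mathbf k}(\mathbf X)$ is the least cost of covering $S$ by such sets. By splitting the Fourier expansion along the cover, the waves can be taken mutually orthogonal.

### 2.3 Degrees and Torsion Cosets

A *torsion coset* $T$ is a translate of a connected algebraic subgroup of $\mathbb G$ by a torsion point. Its torsion points are Zariski dense in it. Let $\Lambda_T$ be the group of all $v$ for which $z^v$ is constant on $T$. By independence of characters, monomials from distinct classes modulo $\Lambda_T$ are linearly independent on $T$. In particular,

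$$H(T,\mathbf k)=N_{\mathbf k}(\Lambda_T).\tag{3}$$

A set is *$\mathbf l$-closed* if it is the common zero set in $\mathbb G$ of some members of $P_{\mathbf l}$. The smallest $\mathbf l$-closed set containing $Y$ is denoted $\mathrm{cl}_{\mathbf l}(Y)$. It has the same Hilbert function as $Y$ at every $\mathbf l'\le\mathbf l$. "Component" always means irreducible component.

Let $Z$ be a variety of pure dimension $d$. For $|J|=d$, let $\deg_J(Z)$ be the number of points of $Z$ with prescribed generic coordinates $(z_i)_{i\in J}$, and put

$$\deg(Z,\mathbf l)=\sum_{|J|=d}\deg_J(Z)\,l_J .$$

This quantity is positive and additive over components.

**Lemma 2.1.** *Let $y_0$ be an isolated common zero of $f_1,\dots,f_c\in\mathbb C[x_1,\dots,x_c]$. Some polynomial $L$ with $\deg_{x_i}L<\sum_j\deg_{x_i}f_j$ for all $i$ equals $1$ at $y_0$ and vanishes at all other common zeros.*

**Lemma 2.2.** *Let $Z\subset\mathbb G$ be a variety of pure dimension $d$.*

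*(a) For any $Y\subset\mathbb G$, the ratio $H(Y,\mathbf l)/l$ is nonincreasing in each $l_i$.*

*(b) $H(Z,\mathbf l)\le\deg(Z,\mathbf l)$.*

*(c) If $Z$ is irreducible, $d\ge1$, and $f\in P_{t\mathbf l}$ does not vanish identically on $Z$, then $\deg(Z\cap\{f=0\},\mathbf l)\le nt\deg(Z,\mathbf l)$.*

*(d) Suppose that $Z$ is a union of components of an $\mathbf l$-closed set. If $|J|=d$ and $l'_i\ge nl_i$ for $i\notin J$, then $H(Z,\mathbf l')\ge\deg_J(Z)\,l'_J$.*

Lemma 2.1 is the classical Bezoutian construction. Parts (b) and (d) of Lemma 2.2 are multigraded forms of bounds of Chardin [13] and of Chardin and Philippon [14]. We prove both lemmas in Section 4.

## 3 Analysis

### 3.1 Main Results

**Theorem 3.1 (Structure).** *For every order-$n$ tensor $\mathbf X$ and every kernel size $\mathbf k$,*

$$r_{\mathbf k}(\mathbf X)\le w_{\mathbf k}(\mathbf X)\le C_n\,r_{\mathbf k}(\mathbf X),\qquad C_n=2^{8n^3}.$$

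There is no assumption on coherence, on separation of frequencies, or on the integers $m_i$. The factor must grow at least exponentially with $n$ (Section 5.1). For images it is small.

**Theorem 3.2 (Images).** *For $n=2$ and $r=r_{\mathbf k}(\mathbf X)$,*

$$w_{\mathbf k}(\mathbf X)\le\min\{r+5r^2/k,\ 2.8\,r\}.$$

The constant $5$ cannot be replaced by anything below $1/4$ (Section 5.2).

Call $S$ *$\mathbf k$-spread* if, for every subgroup $\Lambda$, each subset of $S$ whose points agree on $\Lambda$ has at most $N_{\mathbf k}(\Lambda)$ points. This counting condition governs when convolution rank is just Fourier sparsity.

**Corollary 3.1.** *If $r_{\mathbf k}(\mathbf X)=|S|$, then $S$ is $\mathbf k$-spread. If $S$ is $\mathbf k$-spread, then $r_{2C_n\mathbf k}(\mathbf X)=|S|$. For $n=2$ the kernel $6\mathbf k$ suffices.*

### 3.2 On Forecasting Waves

**Theorem 3.3 (Forecasting).** *Let $\mathbf X=\sum_{j=1}^d\mathbf W_j$, where $\mathbf W_j$ is a $\mathbb Zv_j$-wave. Suppose that $v_j$ has time coordinate $q_j\ge1$, and that its other coordinates have modulus at most $\nu$, where $\nu\ge1$. Put $D=\sum_jq_j$. Suppose that the missing entries lie in $h$ consecutive frames. There is a constant $c_n$, depending only on $n$, such that $\mathbf X$ is the unique minimizer of (1) whenever $\mathbf k\le\mathbf m$ and*

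$$k_n\ge c_nDh,\qquad k_i\ge c_nD\nu h\log(2D\nu)\quad(i<n).$$

For $d$ layers with integer velocities, $D=d$. The textures are arbitrary, and the program is not told the velocities. The order $Dh$ cannot be improved (Section 5.4).

**Corollary 3.2 (Local Recurrences).** *Suppose that $\mathbf X(t)=\sum_{s\in E}a_s\mathbf X(t-s)$ for all $t$, where $E\subset\{-\nu,\dots,\nu\}^{n-1}\times\{1,\dots,q\}$. Let $\mathbf l=(2\nu+1,\dots,2\nu+1,q+1)$. Then Theorem 3.3 applies with*

$$D\le C_nq\,r_{\mathbf l}(\mathbf X)\le C_nql.$$

The required kernel thus depends only on the stencil and the horizon. It depends neither on the coefficients $a_s$ nor on the frame size.

### 3.3 Discussions

**On the kernel size.** When $\mathbf k=\mathbf m$, program (1) splits over spatial frequencies, and the uncertainty principle of Donoho and Stark [15] gives recovery for $m_n>2Dh$. Smaller kernels couple the spatial frequencies, and this is the case that Theorem 3.3 adds.

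**On the hypotheses.** All results concern exact rank and the circular model of [1], so waves and recurrences wrap around in time as well as in space. Theorem 3.1 fails for frequencies off the grid (Section 5.3). We claim nothing about approximate low rank.

## 4 Mathematical Proofs

### 4.1 Proof to Lemma 2.1

Changing one variable at a time gives $f(x)-f(y)=g(x,y)(x-y)$, where $g_{ji}$ is a divided difference of $f_j$ in the $i$th variable. Then $\deg_{x_i}\det g<\sum_j\deg_{x_i}f_j$. Define $L$ by the local residue

$$L(x)=\operatorname{Res}_{y=y_0}\frac{\det g(x,y)\,dy}{f_1(y)\cdots f_c(y)}.$$

We use two standard properties [16, Ch. 5]. The residue is $0$ if the numerator lies in the local ideal $(f_1,\dots,f_c)$. It is $1$ if the numerator is $\det A$ for a matrix with $f(y)=A(y)(y-y_0)$.

If $x$ is a common zero, then $f(y)=g(x,y)(y-x)$. So $L(y_0)=1$. For a common zero $x\ne y_0$, Cramer's rule puts every $(y_i-x_i)\det g$ in the ideal, and some $y_i-x_i$ is a unit at $y_0$. So $L(x)=0$. ∎

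### 4.2 Proof to Lemma 2.2

(a) Let $F_j$ be the restriction of $P_{\mathbf l}$ to $Y$ when $l_i=j$, with $F_0=0$. Multiplication by $z_i$ maps $F_j/F_{j-1}$ onto $F_{j+1}/F_j$. Hence $\dim F_j$ is concave in $j$, and $\dim F_j/j$ is nonincreasing.

(b) The members of $P_{\mathbf l}$ are the sections of $\mathcal O(\mathbf l-\mathbf 1)$ on $(\mathbb P^1)^n$. It therefore suffices to show, for irreducible closed $V\subset(\mathbb P^1)^n$ and all $\mathbf l\ge0$, that

$$h^0(V,\mathcal O(\mathbf l-\mathbf 1))\le\deg(V,\mathbf l).$$

We use induction on $\dim V+\sum l_i$. For a point, both sides equal $1$. Let $\dim V\ge1$. If $l_i=0$ for every $z_i$ that is nonconstant on $V$, the bundle is the inverse of an ample one and has no sections.

Otherwise choose a nonconstant $z_i$ with $l_i\ge1$. A generic fibre $F=V\cap\{z_i=a\}$ is a reduced Cartier divisor. By the restriction sequence, lowering $l_i$ by one lowers the left side by at most $h^0(F,\mathcal O(\mathbf l-\mathbf 1))$. This is at most $\deg(F,\mathbf l)$, by induction applied to the components of $F$. The right side drops by exactly $\deg(F,\mathbf l)$, which completes the induction.

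(c) For $|J'|=d-1$, Bézout's inequality on $(\mathbb P^1)^n$ gives

$$\deg_{J'}(Z\cap\{f=0\})\le\sum_{i\notin J'}tl_i\deg_{J'\cup\{i\}}(Z).$$

Multiply by $l_{J'}$ and sum over $J'$.

(d) The case $d=n$ is trivial. Otherwise fix a generic value $a$ of $(z_i)_{i\in J}$. The fibre $Z_a$ has $\deg_J(Z)$ points, and none lies on a component of the $\mathbf l$-closed set outside $Z$. These points are isolated zeros of the specialized equations, hence of $n-d$ generic linear combinations of them. By Lemma 2.1, every function on $Z_a$ is a polynomial of degree less than $nl_i$ in each $z_i$, $i\notin J$.

Choose a product grid of generic values $a$, with $l'_i$ values in each coordinate $i\in J$. Multiplying the interpolants on each fibre by the corresponding Lagrange polynomial of the grid gives $\deg_J(Z)l'_J$ members of $P_{\mathbf l'}$ that are independent on $Z$. ∎

### 4.3 Proof to Theorem 3.1

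We follow the descent of Amoroso and Viada [17], as used by Martínez [11]. What we add is a version for unequal $k_i$ that ends in a bound by the Hilbert function. The first lemma is the Galois argument of [8]–[11].

For an automorphism $\sigma$ of $\mathbb C$, let $V^\sigma$ be the coordinatewise image of $V$. A *companion* of an irreducible variety $V\subset\mathbb G$ is a set

$$Z=\{z:\theta z^e\in V^\sigma\},\qquad\theta\text{ torsion},\quad e\in\{1,2\},$$

that does not contain $V$. Here $z^e$ is the coordinatewise power.

**Lemma 4.1.** *If $V$ is irreducible and is not a torsion coset, then at most $2^{n+1}$ companions cover its torsion points.*

*Proof.* There is a surjective monomial map $\pi$ from $\mathbb G$ to a torus whose kernel is the stabilizer $\{z:zV=V\}$. Then $V=\pi^{-1}(\pi V)$, and companions of $\pi V$ pull back to companions of $V$. So we may assume that the stabilizer is trivial. If $V$ is now a point, it is not torsion and there is nothing to cover. Assume $d=\dim V\ge1$.

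If some $\sigma$ fixes all roots of unity and moves $V$, the single companion $V^\sigma$ suffices. Otherwise $V$ is defined over a cyclotomic field. For $b\ge1$, let $K_b$ be the field generated by the roots of unity of odd order and those of order $2^b$. Choose the least $b$ such that a torsion translate of $V$ is defined over $K_b$. The lemma is invariant under torsion translation, so we replace $V$ by that translate.

Let $\zeta\in V$ have order $2^a$ times an odd number. Below, $\eta$ denotes an element of $\{\pm1\}^n$.

*Case $a>b$.* Take an automorphism that fixes roots of odd order and raises $2^a$th roots to the power $1+2^{a-1}$. It fixes $K_b$, hence $V$, and it sends $\zeta$ to $\eta\zeta$ with $\eta\ne1$. So $\zeta\in\{z:\eta z\in V\}$. This set is a companion because the stabilizer is trivial.

*Case $a\le b$ and $b\ge2$.* Fix $\sigma$ extending the nontrivial automorphism of $K_b$ over $K_{b-1}$. Then $\zeta^\sigma=\eta\zeta$, so $\zeta\in\{z:\eta z\in V^\sigma\}$. If this set contained $V$, then $V^\sigma=\eta V$, and $\sigma$ would fix $\zeta^{-1}V$. That translate would be defined over $K_{b-1}$, contrary to the choice of $b$.

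*Case $a\le b=1$.* Fix $\sigma$ that squares the roots of odd order. Then $\zeta^\sigma=\eta\zeta^2$, so $\zeta\in\{z:\eta z^2\in V^\sigma\}$. If this set contained $V$, then $z\mapsto\eta z^2$ would map $V$ onto $V^\sigma$. The map is generically injective on $V$, as the stabilizer is trivial. Counting generic fibres would give $\deg_J(V^\sigma)=2^d\deg_J(V)$ for all $J$. But $\deg_J(V^\sigma)=\deg_J(V)$, and this is positive for some $J$.

Only one of the last two cases occurs for a given $V$, and each case produces at most $2^n$ sets. ∎

**Lemma 4.2.** *Let $V$ be a component of an $\mathbf l$-closed set $Y$, and suppose that $V$ is not a torsion coset. Put $R=2^{6n}$. Then some member of $P_{R\mathbf l}$ vanishes on the torsion points of $V$ but not on all of $V$.*

*Proof.* Put $A=(n+1)2^n$ and $M=4^nnA$, so that $2^{n+1}M\le R$. By Lemma 4.1, it suffices to find, for each companion $Z$, a member of $P_{M\mathbf l}$ that vanishes on $Z$ and not on $V$. The product of these polynomials then works. Suppose instead that $V\subset\mathrm{cl}_{M\mathbf l}(Z)$.

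Let $d=\dim V$. The map $z\mapsto\theta z^e$ is a covering, so $Z$ has pure dimension $d$. Moreover,

$$\deg_J(Z)=e^{n-d}\deg_J(V),\qquad H(Z,\mathbf s)\le2^nH(V,\mathbf s)\quad\text{for all }\mathbf s.\tag{4}$$

The inequality follows by grouping monomials according to their exponents modulo $e$.

Let $Y'=\mathrm{cl}_{A\mathbf l}(Z)$, which contains $Z\cup V$. We claim that $Z\cup V$ is a union of components of $Y'$. The components of $Z$ are components of the $2\mathbf l$-closed set $\{z:\theta z^e\in Y^\sigma\}$, which contains $Y'$. So they are components of $Y'$.

Next suppose that $V\subsetneq W\subset Y'$ with $W$ irreducible. Then $W\not\subset Y$, so some $f\in P_{\mathbf l}$ vanishes on $V$ but not on $W$. Multiplication by $f$ is injective on regular functions on $W$, and its image restricts to zero on $V$. Hence $H(W,j\mathbf l)\ge H(V,j\mathbf l)+H(W,(j-1)\mathbf l)$, where the last term is $0$ for $j=1$. Lemma 2.2(a) and (4) now give

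$$H(W,A\mathbf l)\ge\sum_{j=1}^A(j/A)^nH(V,A\mathbf l)>2^nH(V,A\mathbf l)\ge H(Z,A\mathbf l)=H(Y',A\mathbf l).$$

This contradicts $W\subset Y'$ and proves the claim.

Choose $J$ maximizing $\deg_J(V)l_J$. Set $l'_i=Ml_i$ for $i\in J$ and $l'_i=nAl_i$ otherwise. By the claim and Lemma 2.2(d),

$$H(Z\cup V,\mathbf l')\ge(e^{n-d}+1)\deg_J(V)\,l'_J .$$

The sum defining $\deg(Z,\mathbf l')$ has fewer than $2^n$ terms besides that of $J$, and each is at most $4^{-n}$ times the term of $J$. By Lemma 2.2(b),

$$H(Z,\mathbf l')<e^{n-d}(1+2^{-n})\deg_J(V)\,l'_J\le H(Z\cup V,\mathbf l').$$

Since $\mathbf l'\le M\mathbf l$, this contradicts $V\subset\mathrm{cl}_{M\mathbf l}(Z)$. ∎

**Lemma 4.3.** *Let $Y$ be $\mathbf k$-closed, and let $\mathcal T$ be the set of maximal torsion cosets contained in $Y$. Then*

$$\sum_{T\in\mathcal T}\deg(T,\mathbf k)\le C_nH(Y,\mathbf k).$$

*Proof.* Let $V\subset Y$ be irreducible and properly contain a member of $\mathcal T$. We first show that some $f_V\in P_{R^n\mathbf k}$ vanishes on the set $S_V$ of torsion points of $V$, but not on all of $V$.

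Put $Y_j=\mathrm{cl}_{R^j\mathbf k}(S_V)$, so that $Y\supset Y_0\supset\cdots\supset Y_n$. If $f_V$ does not exist, then $V\subset Y_n$. Choose components $W_j$ of $Y_j$ with $V\subset W_n\subset\cdots\subset W_0$. Their dimensions lie in $\{1,\dots,n\}$, so $W_j=W_{j+1}$ for some $j$. Any member of $P_{R^{j+1}\mathbf k}$ that vanishes on the torsion points of $W_j$ vanishes on $S_V$, hence on $Y_{j+1}\supset W_j$. By Lemma 4.2, $W_j$ is a torsion coset. It lies in $Y$ and properly contains a member of $\mathcal T$, a contradiction.

Now form a list consisting of the components of $Y$. For each $J$, apply Lemma 2.2(d) to the union $Z$ of the components of dimension $|J|$, with $l'_i=k_i$ on $J$ and $l'_i=nk_i$ elsewhere. With Lemma 2.2(a), this gives $\deg_J(Z)k_J\le n^{n-|J|}H(Y,\mathbf k)$. Summing over all $J$, the total of $\deg(\cdot,\mathbf k)$ over the list is at most $(n+1)^nH(Y,\mathbf k)$.

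Perform the following round $n$ times:

1. Keep the members of the list that belong to $\mathcal T$.
2. Discard those that contain no member of $\mathcal T$.
3. Replace each remaining $V$ by the components of $V\cap\{f_V=0\}$.

Every $T\in\mathcal T$ stays inside some member of the list, because its torsion points are dense in it. Replacement lowers dimension, so after $n$ rounds every $T$ is itself on the list. By Lemma 2.2(c), each round multiplies the total by at most $nR^n$. Finally, $(n+1)^n(nR^n)^n\le2^{8n^3}$. ∎

To prove the theorem, take $Y=\mathrm{cl}_{\mathbf k}(S)$. The members of $\mathcal T$ cover $S$, since $S$ consists of torsion points. By (2), (3), Lemma 2.2(b) and Lemma 4.3,

$$w_{\mathbf k}(\mathbf X)\le\sum_{T\in\mathcal T}N_{\mathbf k}(\Lambda_T)\le\sum_{T\in\mathcal T}\deg(T,\mathbf k)\le C_nr_{\mathbf k}(\mathbf X).\qquad∎$$

### 4.4 Proof to Theorem 3.2

We use the theorem of Beukers and Smyth ([9]; see [10, Lemma 2.2]): *a complex polynomial in two variables, no factor of which defines a torsion coset, has at most $22$ times the area of its Newton polygon many torsion zeros.*

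Put $\rho=r/k$. If $\rho\ge0.36$, both bounds follow from $w_{\mathbf k}\le k$. So assume $\rho<0.36$. It suffices to cover $S$ at cost $(1+5\rho)r$.

Let $g$, of bidegree $\mathbf a$, be the greatest common divisor of the members of $P_{\mathbf k}$ that vanish on $S$. Put $\mathbf k'=\mathbf k-\mathbf a$, $S'=S\setminus\{g=0\}$ and $r'=H(S',\mathbf k')$. Dividing those members by $g$ gives exactly the space $I$ of members of $P_{\mathbf k'}$ that vanish on $S'$. Hence the members of $I$ have no common factor, and

$$r=(k-k')+r',\qquad r'\le\rho k'.\tag{5}$$

*Points on the curve.* Put $\alpha_i=a_i/k_i$ and $\rho_0=(k-k')/k=\alpha_1+\alpha_2-\alpha_1\alpha_2\le\rho$. Remove from $g$ the factors that define torsion cosets, and let the rest have bidegree $(xk_1,yk_2)$. By (3) and Lemma 2.2(b), the removed cosets cost at most $(\alpha_1-x+\alpha_2-y)k$. At most $22xyk$ torsion zeros remain, and each costs $1$.

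The total is affine in each of $x\in[0,\alpha_1]$ and $y\in[0,\alpha_2]$. Checking the corners bounds it by $k\max(\alpha_1+\alpha_2,\,22\alpha_1\alpha_2)$. By Cauchy–Schwarz,

$$\sqrt{\alpha_1\alpha_2}\le1-\sqrt{(1-\alpha_1)(1-\alpha_2)}=1-\sqrt{1-\rho_0}\le\rho_0/1.8 .$$

So the cost is at most $k\rho_0\max(1+\rho,7\rho)\le(1+5\rho)(k-k')$.

*Points off the curve.* By (5), it remains to prove $|S'|\le(1+5\rho)r'$. Put $\mathbf c=\lfloor\sqrt\rho\,\mathbf k'\rfloor$. Since $(c_1+1)(c_2+1)>r'$, some nonzero $f_1$ of bidegree at most $\mathbf c$ vanishes on $S'$. A generic $f_2\in I$ is coprime to $f_1$, so all their common zeros are isolated. Lemmas 2.1 and 2.2(a) give

$$|S'|=H(S',\mathbf k'+\mathbf c)\le(1+\sqrt\rho)^2r'.$$

This suffices when $\rho\ge1/4$.

Let $\rho<1/4$ and $\mathbf k''=\lceil\mathbf k'/2\rceil$. Since $r'<k''$, some nonzero members of $P_{\mathbf k''}$ vanish on $S'$. Let $u$, of bidegree $\mathbf b$, be their greatest common divisor. As in (5), $k''-(k''_1-b_1)(k''_2-b_2)\le r'$, which gives $b_i\le2\rho k'_i$. Choose one such member $uf_3$ with $f_3$ coprime to $f_1$, and take $f_2$ coprime to $u$ as well. Consider $y\in S'$.

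- If $u(y)\ne0$, apply Lemma 2.1 to $(f_1,f_3)$ and multiply by $u$. The result has degree less than $c_i+k''_i-1\le k'_i$ in $z_i$, and $y$ is the only point of $S'$ where it is nonzero.
- If $u(y)=0$, apply Lemma 2.1 to $(u,f_2)$. The result lies in $P_{\mathbf k'+\mathbf b}$, and $y$ is the only point of $S'\cap\{u=0\}$ where it is nonzero.

These polynomials have an invertible triangular evaluation matrix on $S'$. Therefore

$$|S'|=H(S',\mathbf k'+\mathbf b)\le(1+2\rho)^2r'\le(1+5\rho)r'.\qquad∎$$

### 4.5 Proof to Corollary 3.1

Write $a(z)=(z^s)_{s\in B_{\mathbf k}}$. Points that agree on $\Lambda$ give vectors $a(z)$ spanning at most $N_{\mathbf k}(\Lambda)$ dimensions. If $r_{\mathbf k}(\mathbf X)=|S|$, all the vectors $a(z)$, $z\in S$, are independent. This proves the first claim.

Now let $S$ be $\mathbf k$-spread. Put $C=C_n$, or $C=3$ if $n=2$. Any cover of a subset $S'\subset S$ costs at least $|S'|$, so Theorems 3.1 and 3.2 give $|S'|\le CH(S',\mathbf k)$.

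Fix $z\in S$. No other $a(y)$, $y\in S$, is parallel to $a(z)$. Otherwise $y$ and $z$ would agree on the group generated by $B_{\mathbf k}$, which has cost $1$. So the vectors of a nonempty $S'\subset S\setminus\{z\}$ have, modulo $a(z)$, rank at least

$$\max\{1,H(S',\mathbf k)-1\}\ge|S'|/(2C).$$

The Rado–Horn theorem [18] states that a finite family of vectors splits into $j$ independent sets if each subfamily has size at most $j$ times its rank. (Its use for interpolation follows [19].) Split $S\setminus\{z\}$ into $2C$ sets that are independent modulo $a(z)$. For each set, some member of $P_{\mathbf k}$ vanishes on it and not at $z$. Their product lies in $P_{2C\mathbf k}$ and isolates $z$. As $z$ was arbitrary, $H(S,2C\mathbf k)=|S|$. ∎

### 4.6 Proof to Theorem 3.3

The main step is to construct a short, bounded filter that annihilates the waves but retains part of every spatial frequency. The obvious product of $d$ difference filters can have norm $2^d$. Write frequencies as angles $(\theta,\phi)$, with $\theta\in(\mathbb R/2\pi\mathbb Z)^{n-1}$ spatial and $\phi$ temporal.

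**Lemma 4.4.** *For any real $\beta_1,\dots,\beta_d$, there is a trigonometric polynomial $g(\theta,\phi)$ such that:*

1. *its degree is at most $2D$ in $\phi$ and $O_n(D\nu\log(2D\nu))$ in each $\theta_i$;*
2. *it vanishes wherever $\langle v_j,(\theta,\phi)\rangle\equiv\beta_j\pmod{2\pi}$ for some $j$;*
3. *$|g|\le\mathrm e^n$, and for every $\theta$ its mean over $\phi$ has modulus at least $1/2$.*

*Proof.* We construct a filter at one spatial frequency $\xi$, extend it to all $\theta$, and average over $\xi$. Let $\delta=\theta-\xi$, taken in $[-\pi,\pi]^{n-1}$, and put

$$x_j=\langle v_j,(\xi,\phi)\rangle-\beta_j,\qquad y_j=\langle v_j,(\delta,0)\rangle .$$

*One spatial frequency.* Let $p$ be the polynomial of degree $D$ with $p(\mathrm e^{\mathrm i\phi})=\prod_j(1-\mathrm e^{\mathrm ix_j})$. Let $pf_1,\dots,pf_D$ be a basis of its multiples of degree less than $2D$, with orthonormal coefficient vectors. Bessel's inequality gives $\sum_a|p(w)f_a(w)|^2\le\sum_{s=0}^{2D-1}|w|^{2s}$ for every complex $w$. Define

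$$Q(u,\phi)=\frac1{2D}\sum_{\pm}\mathrm e^{\pm Du}\sum_a|f_a(\mathrm e^{\pm u+\mathrm i\phi})|^2\ge0 .$$

This is a Laurent polynomial in $\mathrm e^u$ that is even in $u$, so it is a polynomial in $\cosh u$. Its degree is less than $3D$ in $\cosh u$ and less than $D$ in $\phi$. It does not depend on the basis, and it is continuous in $\xi$.

We have $|p(\mathrm e^{u+\mathrm i\phi})|^2=\mathrm e^{Du}\prod_j2(\cosh q_ju-\cos x_j)$. Hence, for $u\ge0$,

$$Q(u,\phi)\prod_j2(\cosh q_ju-\cos x_j)\le2\mathrm e^{4Du}.\tag{6}$$

*Extension.* Define $u\ge0$ by $\cosh u=1+n\nu^2\sum_i(1-\cos\delta_i)$, and set

$$G_\xi(\theta,\phi)=Q(u,\phi)\prod_j2(\cos y_j-\cos x_j).$$

This is a trigonometric polynomial of degree at most $2D$ in $\phi$ and $4D\nu$ in each $\theta_i$. It vanishes when some $x_j+y_j\equiv0$, which is property 2. At $\theta=\xi$ it equals $D^{-1}\sum_a|pf_a|^2$, whose mean over $\phi$ is $1$.

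The inequality $|\sin(y_j/2)|\le\nu\sum_i|\sin(\delta_i/2)|$ gives $1-\cos y_j\le\cosh u-1$. Therefore

$$|\cos y_j-\cos x_j|\le(1-\cos y_j)+(1-\cos x_j)\le\cosh q_ju-\cos x_j .$$

Also $u\le n\nu\|\delta\|_1$. By (6), $|G_\xi|\le2\mathrm e^{\lambda\|\delta\|_1}$ with $\lambda=4nD\nu$.

We cancel this growth with an Ingham-type product [20]:

$$\psi(t)=\prod_{1\le j\le\pi\lambda}\frac1{N_j}\sum_{s=0}^{N_j-1}\mathrm e^{\mathrm ist},\qquad N_j=\lceil\mathrm e\pi\lambda/j\rceil .$$

It has degree $O(\lambda\log\lambda)$, and $\psi(0)=1$. For $|t|\le\pi$, the $j$th factor has modulus at most $\min\{1,\pi/(N_j|t|)\}$, which is at most $1/\mathrm e$ when $j\le\lambda|t|$. So $|\psi(t)|\le\mathrm e^{1-\lambda|t|}$. Thus $\tilde G_\xi=G_\xi\prod_i\psi(\delta_i)$ is bounded by $\mathrm e^n$, and it has degree at most $N=O_n(D\nu\log(2D\nu))$ in each $\theta_i$.

*Averaging.* By Bernstein's inequality, the mean of $\tilde G_\xi(\theta,\cdot)$ is within $\mathrm e^nN\|\delta\|_1$ of $1$. Let $\kappa$ be a Jackson kernel of degree $N'$, that is, a nonnegative trigonometric polynomial with integral $1$ and first absolute moment $O(1/N')$. If $N'$ is a large enough multiple of $\mathrm e^nnN$, then

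$$g(\theta,\phi)=\int\tilde G_\xi(\theta,\phi)\prod_i\kappa(\theta_i-\xi_i)\,d\xi$$

has all three properties. ∎

We now prove the theorem. Let $\mathbf\Delta\ne0$ be supported on the $h$ frames, and write $\mathcal A=\mathcal A_{\mathbf k}$. Let $\Pi_c$ be the orthogonal projection onto the column space of $\mathcal A(\mathbf X)$, and $\Pi_0$ the one onto its null space. The nuclear norm of a block matrix is at least the sum of the nuclear norms of its diagonal blocks. With the triangle inequality, this gives

$$\|\mathcal A(\mathbf X+\mathbf\Delta)\|_*-\|\mathcal A(\mathbf X)\|_*\ge\|\mathcal A(\mathbf\Delta)\Pi_0\|_*-2\|\Pi_c\mathcal A(\mathbf\Delta)\|_*.\tag{7}$$

We show that the right side is positive.

Put $\mathbf k'=\lceil\mathbf k/2\rceil$. Let $\mathcal A_\flat$ be the convolution matrix for the one-frame kernel $(k'_1,\dots,k'_{n-1},1)$, and write $\|\mathbf Y\|_\flat=\|\mathcal A_\flat(\mathbf Y)\|_*$. By Parseval's identity, the Gram matrix of $\mathcal A_\flat(\mathbf Y)$ is a sum of fixed positive semidefinite matrices, weighted by the energies of $\mathbf Y$ at the spatial frequencies. So $\|\cdot\|_\flat$ is monotone in those energies.

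*The first term.* The quantity $\langle v_j,(h\theta,h\phi)\rangle$ has a constant value $\beta_j$ modulo $2\pi$ on the spectrum of $\mathbf W_j$. Take $g$ from Lemma 4.4, and let $\mathbf K$ have symbol $g(h\theta,h\phi)$. Then $\mathbf X\star\mathbf K=0$, and for large $c_n$ the support of $\mathbf K$ lies in $\{|s_i|\le k_i/4\}$.

The shifts of $\mathbf K$ by $\lfloor\mathbf k/4\rfloor+B_{\mathbf k'}$ therefore fit in $B_{\mathbf k}$. They form the columns of a matrix $\Gamma$ with $\Pi_0\Gamma=\Gamma$ and $\|\Gamma\|\le\mathrm e^n$. Up to a row permutation, $\mathcal A(\mathbf\Delta)\Gamma=\mathcal A_{\mathbf k'}(\mathbf\Delta\star\mathbf K)$.

The nonzero time lags of $\mathbf K$ have modulus between $h$ and $m_n/4$. So on the $h$ frames, $\mathbf\Delta\star\mathbf K$ equals $\mathbf\Delta'=\mathbf\Delta\star\mathbf K_0$, where $\mathbf K_0$ is the lag-zero slice of $\mathbf K$. By property 3, the symbol of $\mathbf K_0$ has modulus at least $1/2$. Hence $\|\mathbf\Delta'\|_\flat\ge\|\mathbf\Delta\|_\flat/2$.

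Let $U$ be the partial isometry in the polar decomposition of $\mathcal A_\flat(\mathbf\Delta')$. Its columns are supported on the $h$ frames. Place its first $k'_n$ time shifts side by side. Each row meets at most $h$ of these blocks, so the resulting matrix has norm at most $\sqrt h$. Its inner product with $\mathcal A_{\mathbf k'}(\mathbf\Delta\star\mathbf K)$ is $k'_n\|\mathbf\Delta'\|_\flat$. By duality,

$$\|\mathcal A(\mathbf\Delta)\Pi_0\|_*\ge\frac{k_n}{4\mathrm e^n\sqrt h}\|\mathbf\Delta\|_\flat.\tag{8}$$

*The second term.* Partition $S$ into sets $S_j$ contained in the spectra of the $\mathbf W_j$. Let $\mathbf\Delta_j$ be the Fourier projection of $\mathbf\Delta$ onto $S_j$, which is a $\mathbb Zv_j$-wave. The columns of $\mathcal A(\mathbf X)$ have spectrum $S$, so

$$\|\Pi_c\mathcal A(\mathbf\Delta)\|_*\le\sum_j\|\mathcal A(\mathbf\Delta_j)\|_* .$$

At each spatial frequency, $S_j$ has at most $q_j$ points. Each carries at most a fraction $h/m_n$ of the energy of $\mathbf\Delta$ at that spatial frequency, by Cauchy–Schwarz. Thus $\|\mathbf\Delta_j\|_\flat\le\sqrt{q_jh/m_n}\,\|\mathbf\Delta\|_\flat$.

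Put $\gamma=9(4\mathrm e)^n$ and $L_j=\lceil\gamma Dh/q_j\rceil$. For large $c_n$, we have $\gamma Dh\le L_jq_j\le k_n$, and $L_j\nu\le k_i$ for $i<n$. Split the columns of $\mathcal A(\mathbf\Delta_j)$ into at most $2k_n/(L_jq_j)$ blocks, each spanning at most $L_jq_j$ consecutive time lags.

Within a block, subtract $av_j$ from each column index, with $0\le a<L_j$ chosen to move it into the first $q_j$ lags. This changes the column only by a phase, and each new index arises at most $L_j$ times. The new indices lie in a box with spatial sides at most $2k_i$, which is covered by $4^{n-1}q_j$ translates of the one-frame kernel. So the block has nuclear norm at most $\sqrt{L_j}\,4^{n-1}q_j\|\mathbf\Delta_j\|_\flat$.

Summing over blocks and over $j$, and using $m_n\ge\gamma Dh$, we get

$$\|\Pi_c\mathcal A(\mathbf\Delta)\|_*\le\sum_j\frac{4^nk_n}{\sqrt{L_j}}\sqrt{\frac{q_jh}{m_n}}\,\|\mathbf\Delta\|_\flat\le\frac{4^nk_n}{\gamma\sqrt h}\|\mathbf\Delta\|_\flat=\frac{k_n}{9\mathrm e^n\sqrt h}\|\mathbf\Delta\|_\flat .$$

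Together with (8), this makes the right side of (7) positive. ∎

### 4.7 Proof to Corollary 3.2

By Lemma 4.3, $S$ is covered by at most $C_nr_{\mathbf l}(\mathbf X)$ torsion cosets $T\subset\mathrm{cl}_{\mathbf l}(S)$. The Laurent polynomial $1-\sum_sa_sz^s$ vanishes on $S$, and a monomial multiple of it lies in $P_{\mathbf l}$. So it vanishes on each $T$.

Monomials from distinct classes modulo $\Lambda_T$ are independent on $T$. The constant term can therefore cancel only if some $s\in E$ lies in $\Lambda_T$. The part of $\mathbf X$ assigned to $T$ is then a $\mathbb Zs$-wave, with $1\le s_n\le q$. ∎

## 5 Examples

### 5.1 The Constant Grows Exponentially

Take $\mathbf k=(2,2)$ and

$$\mathbf X(s,t)=\cos\frac{2\pi(s+2t)}5+\cos\frac{2\pi(2s+t)}5 .$$

The four frequencies form two pairs under the exchange of $z_1$ and $z_2$. So some nonzero polynomial $a+b(z_1+z_2)+cz_1z_2$ vanishes on them, and $r_{\mathbf k}\le3$.

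The spectrum is $\mathbf k$-spread. Indeed, if $N_{\mathbf k}(\Lambda)\le3$, then $\Lambda$ contains $(1,0)$, $(0,1)$ or $(1,\pm1)$, and at most two of the frequencies agree on it. If $N_{\mathbf k}(\Lambda)=1$, then $\Lambda=\mathbb Z^2$.

Products of spread sets are spread. Given a subgroup $\Lambda$ of a product, let $\Lambda_1$ be its intersection with the first factor and $\Lambda_2$ its projection onto the second. At most $N(\Lambda_1)N(\Lambda_2)$ points of the product agree on $\Lambda$, and $N(\Lambda_1)N(\Lambda_2)\le N(\Lambda)$.

A spread spectrum has wave rank $|S|$. So the $j$th tensor power of $\mathbf X$ has wave rank $4^j$ and convolution rank at most $3^j$. The constant in Theorem 3.1 must therefore be at least $(4/3)^{\lfloor n/2\rfloor}$.

### 5.2 The Second-Order Term for Images

Take a $q\times q$ kernel and $m_1=m_2=N$, with $N>q^2$ prime. Let $S$ consist of $a$ full rows and $a$ full columns of the frequency grid, where $1\le a\le q/2$. A member of $P_{\mathbf k}$ vanishes on $S$ exactly when the $2a$ corresponding linear factors divide it. So $r=2aq-a^2$.

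Adding $N\mathbb Z^2$ to $\Lambda$ does not raise the cost, so we may assume that a cover uses points, lines and the whole plane of $\mathbb F_N^2$. The plane costs $q^2$. A cheaper cover has fewer than $N$ members, so it must include each of the $2a$ lines, at cost $q$ each. Hence

$$w_{\mathbf k}=2aq=r+a^2\ge r+r^2/(4k).$$

### 5.3 Frequencies off the Grid

Take more than $k(k_1+k_2)$ points on the curve $z_2=(2z_1-1)/(2-z_1)$ with $|z_1|=1$. Then $|z_2|=1$, so these are undamped frequencies. Their Hilbert function at $\mathbf k$ is at most $k_1+k_2$.

In a cover of cost less than $k$, each subgroup contains a nonzero $v$ with $|v_i|<k_i$. On the curve, $z^v$ is a nonconstant rational function of degree less than $k_1+k_2$. So the cover reaches fewer than $k(k_1+k_2)$ of the points. Every cover therefore costs at least $k_1k_2$, and the ratio of cost to rank is unbounded.

### 5.4 The Number of Frames

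This is the classical concentration example, in the spirit of [15]. Let $n=1$ and $k=m$, so that (1) minimizes the $\ell_1$ norm of the DFT. Let $\mathbf\Delta$ be the self-convolution of a block of $b=\lceil h/2\rceil$ ones, placed in the missing frames.

The DFT of $\mathbf\Delta$ has $\ell_1$ norm $mb$, and its $j$th coefficient has modulus at most $m^2/(4j^2)$ for $0<|j|\le m/2$. So more than half of the norm lies in $|j|\le\lceil m/b\rceil$. Let $\mathbf X$ be the projection of $\mathbf\Delta$ onto those frequencies. It is a sum of $D\le7m/h$ waves with $q_j=1$. Yet $\mathbf X-\mathbf\Delta$ fits the observations and has a smaller objective. Thus CNNM can fail with $k_n\ge Dh/7$.

## 6 Conclusion and Future Work

Convolution rank measures, up to a factor depending only on the order of the tensor, the cost of writing the tensor as a sum of waves. What it adds to Fourier sparsity is repetition along subgroups, with translational motion as the basic case. CNNM forecasts such motion from a number of frames linear in the horizon and in the number of layers.

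Two quantitative gaps remain. The best constant in Theorem 3.1 lies between $(4/3)^{\lfloor n/2\rfloor}$ and $2^{8n^3}$, and our proof gives no practical value for $n=3$. We also do not know whether the logarithm in the spatial kernel size of Theorem 3.3 is needed.
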